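# Saturated Linear Recurrent Neural Networks whose Continuous Attractors Have More than $3^n$ Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discrete-time recurrent networks of $n$ saturated linear neurons. Botelho showed that such a network has either infinitely many stationary configurations or at most $3^n-2^n+1$. We ask whether a bound of this size also controls the topology of an attracting set of stable stationary configurations. The number $3^n$ bounds the absolute value of its Euler characteristic and, for symmetric weights, the sum of its Betti numbers. For unrestricted real weights the second bound fails by an exponential factor. There is an absolute constant $c>0$ such that, for $\sqrt n\le k\le cn$, the largest possible $k$-th Betti number lies between $(cn/k)^k3^n$ and $(2n/k)^k3^n$. In particular, for some $\varepsilon>0$ and all large $n$, a connected attractor can have more than $(3+\varepsilon)^n$ holes.

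## 1 Introduction

A recurrent neural network remembers by means of the configurations that its update rule does not move. A finite list of patterns can be kept in isolated stationary configurations. A continuously varying quantity needs a continuum of them, and the continuum must attract nearby configurations if the memory is to survive noise. The shape of such a continuous attractor determines what it can represent: a segment holds an eye position, a circle a heading, and a torus a periodic code for location [10, 16].

Botelho [3] studied networks of $n$ cells with the saturated linear transfer function. Each cell is silent, linear or saturated, so the update map has at most $3^n$ linear regions. She proved that a finite set of stationary configurations has at most $3^n-2^n+1$ elements, and that this is sharp. Networks with infinitely many stationary configurations are all assigned infinite capacity. The sum of the Betti numbers gives a natural way to distinguish among them. It counts the points of a finite set, and in general it counts components and holes of every dimension.

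In this paper we study how large this sum can be for an attractor. First, we show that $3^n$ bounds the absolute value of the Euler characteristic of every attractor, and bounds the whole sum when the weights are symmetric. Next, we construct nonsymmetric networks with connected attractors that exceed $3^n$ by an exponential factor. For $\sqrt n\le k\le cn$, where $c$ is a small absolute constant, we show that the largest $k$-th Betti number of an attractor is $3^n\,\Theta(n/k)^k$. The weights are real numbers with no restriction on size or precision.

Earlier results on multistability count isolated equilibria [3, 4, 6]. Betti numbers have been estimated for the decision regions of feedforward networks [1, 7], where stability plays no role. We know of no earlier attractor of an $n$-cell network whose Betti sum exceeds $3^n$.

Several ingredients are borrowed. Our building block adapts the high genus polyhedral surfaces of McMullen, Schulz and Wills [13, 17], using repeated folding as in [14]. Our bound on the Euler characteristic is an index argument of the kind used in [6] and in the theory of feedback stabilization [11]. It prevents us from simply making a product of these surfaces attracting. In control theory, time-varying feedback is a classical way around index obstructions [5], but a stationary configuration cannot contain a running clock. Our main idea is a clock that stops on the attractor and lets many copies of the surface share one stabilizing circuit.

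## 2 Basic Definitions and Notation

Let $\sigma(t)=\min\{1,\max\{0,t\}\}$, applied to vectors coordinatewise. As in [3], a network with $n$ cells is the map
$$T(x)=\sigma(Wx),\qquad x\in\mathcal H=[0,1]^n,$$
where $W$ is a real $n\times n$ matrix. There are no external inputs. The set $\mathrm{Fix}(T)$ of stationary configurations is a finite union of convex polytopes. We write $b_k$ for rational Betti numbers and $\chi$ for the Euler characteristic.

**Definition 2.1** *A nonempty compact set $Z\subset \mathrm{Fix}(T)$ is an **attractor** if each of its points is Lyapunov stable and every orbit starting in some neighborhood of $Z$ converges to a point of $Z$. Its **topological capacity** is $\beta(Z)=\sum_k b_k(Z)$.*

An attractor is open and closed in $\mathrm{Fix}(T)$. It is therefore a compact polyhedron and a union of components of $\mathrm{Fix}(T)$. By stability, each of its components is again an attractor.

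**Definition 2.2** *A **circuit** with input $z\in\mathbb R^d$ and $m$ gates is a list of functions*
$$u_j=\langle w_j,z\rangle+\sum_{i<j}w_{ji}\,\xi_i+\theta_j,\qquad \xi_j=\sigma(u_j),\qquad j=1,\dots,m.$$
*It **computes** every affine function of $(z,\xi_1,\dots,\xi_m)$.*

Functions computed by circuits are Lipschitz. On a bounded set of inputs we have $\max\{0,t\}=M\sigma(t/M)$ for large $M$. Thus the maximum or minimum of two computed quantities costs one gate. For computed quantities $e\in[0,1]$ and $t$, we choose a bound $M$ for $|t|$ and put
$$e*t=\max\{-Me,\ \min\{Me,\,t\}\}.$$
This costs two gates. We always have $|e*t|\le|t|$, and $e*t=et$ when $e\in\{0,1\}$. On vectors, $*$ acts coordinatewise. Constants implied by $O(\cdot)$ are absolute.

**Lemma 2.1** *Let $a<b$ and put $I_0=(-\infty,a]$, $I_1=[a,b]$, $I_2=[b,\infty)$. Let $u_1,\dots,u_n$ be real functions on a set $X\subset\mathbb R^d$, and suppose that every set*
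$$X_p=\{x\in X:\ u_j(x)\in I_{p_j}\text{ for all }j\},\qquad p\in\{0,1,2\}^n,$$
*is a convex polytope, possibly empty. Subdivide $[0,2]^n$ into unit cubes. Let $\mathcal K$ be the subcomplex of those cubes, of any dimension, whose vertices $p$ have $\bigcap X_p\ne\emptyset$. Then $X$ is homotopy equivalent to $\mathcal K$.*

**Proof:** For each $x\in X$, the set $\{p:x\in X_p\}$ is the vertex set of a cube. Hence a family of sets $X_p$ has a common point exactly when its indices lie in one cube of $\mathcal K$. This happens exactly when the open stars of these vertices in $\mathcal K$ have a common point.

The two covers therefore have the same nerve. Nonempty intersections are convex in the first cover and star-shaped in the second. By the nerve theorem [2], both spaces are homotopy equivalent to this nerve. ◇

## 3 Restrictions on the Topological Capacity

In this section $Z$ is an attractor of a network with $n$ cells.

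**Theorem 3.1** *For $1\le k\le n$,*
$$b_k(Z)\le\binom nk2^k3^{n-k}\le(2n/k)^k\,3^n.$$

**Proof:** Apply Lemma 2.1 to $X=\mathrm{Fix}(T)$, with $u=Wx$, $a=0$ and $b=1$. The grid has $\binom nk2^k3^{n-k}$ cubes of dimension $k$, and $Z$ is a union of components of $X$. The second inequality follows from $\binom nk\le(en/k)^k$. ◇

The next two bounds use stability. They compare $T$ with the perturbed map $T_b(x)=\sigma(Wx+b)$.

**Lemma 3.1** *For $b$ outside a finite union of hyperplanes, $T_b$ has at most $3^n$ fixed points. At each of them no coordinate of $u=Wx+b$ equals $0$ or $1$, and $\det(I-\Delta W)\ne0$, where $\Delta=\mathrm{diag}(\sigma'(u_j))$.*

**Proof:** Fixed points correspond to solutions of $u-W\sigma(u)=b$. The left side is affine on each of $3^n$ regions, with linear part $I-W\Delta$. Choose $b$ outside the images of the boundaries of these regions, and outside the images of the regions where the linear part is singular. Each region then contains at most one solution. Finally, $\det(I-W\Delta)=\det(I-\Delta W)$. ◇

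**Theorem 3.2** $|\chi(Z)|\le 3^n$.

**Proof:** By stability, $\mathrm{dist}(T^tx,Z)\to0$ uniformly on compact subsets of the basin of $Z$. Hence
$$\phi(x)=\max_{t\ge0}\,(2-2^{-t})\,\mathrm{dist}(T^tx,Z)$$
is continuous on the basin, and $\phi(Tx)<\phi(x)$ for $x\notin Z$. A small sublevel set $N'$ of $\phi$ is compact and is mapped into its interior relative to $\mathcal H$. Choose a compact polyhedral neighborhood $N\subset N'$ of $T(N')$. Then $Z\subset T(N)\subset\mathrm{int}\,N$.

A high iterate of $T$ maps $N$ into a regular neighborhood of $Z$, so $T$ acts nilpotently on $H_*(N,Z)$. Since $T$ is the identity on $Z$, the Lefschetz number of $T|_N$ is $\chi(Z)$.

For small $b$ as in Lemma 3.1, $T_b$ is homotopic to $T$ as a self-map of $N$. It has at most $3^n$ fixed points. As $T_b$ maps all of $\mathbb R^n$ into $\mathcal H$, their indices may be computed in $\mathbb R^n$, where they equal $\mathrm{sgn}\det(I-\Delta W)=\pm1$. By the Lefschetz–Hopf theorem [8], the indices of the fixed points in $N$ add up to $\chi(Z)$. ◇

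**Theorem 3.3** *If $W$ is symmetric, then $\beta(Z)\le3^n$.*

**Proof:** We use the two-step energy of [12],
$$\mathcal E(x,y)=\tfrac14|x|^2+\tfrac14|y|^2-\tfrac12\langle Wx,y\rangle,\qquad E(x)=\mathcal E(x,x).$$
The function $\mathcal E$ is symmetric, and $T(x)$ is the unique minimizer of $\mathcal E(x,\cdot)$ on $\mathcal H$. Along an orbit converging to $x_\infty$ we therefore have
$$E(x_0)\ge\mathcal E(x_0,x_1)\ge\mathcal E(x_1,x_2)\ge\dots\ge E(x_\infty),$$
and the first inequality is strict unless $x_0$ is fixed.

The fixed points of $T_b$ are the Karush–Kuhn–Tucker (KKT) points of $E_b(x)=E(x)-\langle b,x\rangle$ on $\mathcal H$. In particular, $E$ has zero derivative along every segment in $\mathrm{Fix}(T)$. It thus takes a constant value $E_i$ on each component $Z_i$ of $Z$.

Choose disjoint compact neighborhoods $N_i$ that retract onto $Z_i$ and are attracted to $Z_i$. Then $E>E_i$ on $N_i\setminus Z_i$. For some $\delta>0$ we have $E\ge E_i+3\delta$ on the frontier of $N_i$ in $\mathcal H$.

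Take $b$ as in Lemma 3.1 with $|E_b-E|<\delta$ on $\mathcal H$, and choose noncritical values $t_i\in(E_i+\delta,E_i+2\delta)$. The set $M_i=N_i\cap\{E_b\le t_i\}$ contains $Z_i$ and avoids the frontier of $N_i$. So it is a union of components of a sublevel set, and it retracts onto $Z_i$.

By Lemma 3.1, every KKT point of $E_b$ satisfies strict complementarity and has nonsingular Hessian on its face. Under these conditions, the Morse inequalities with constraints [9] bound the Betti sum of $M_i$ by the number of KKT points in $M_i$. Hence $\beta(Z)\le\sum_i\beta(M_i)\le3^n$. ◇

## 4 Networks with a Shared Stabilizer

We show that many copies of the zero set of a circuit can be placed in an attractor at a cost of little more than one cell per gate. The first lemma turns a circuit into a network. The phrase "for small $\eta$" always means for all $0<\eta\le\eta_0$, with $\eta_0$ independent of the point considered.

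**Lemma 4.1** *Let $F:\mathbb R^d\to\mathbb R^d$ be computed by a circuit with $r$ gates. Let $V:\mathbb R^d\to[0,\infty)$ be Lipschitz, with $V^{-1}(0)\neq\emptyset$ and $\{V\le1\}$ compact. Suppose that on $\{V\le1\}$, for some constant $K_0$ and for small $\eta$,*
$$|F(z)|\le K_0V(z),\qquad V(z+\eta F(z))\le(1-\eta)V(z).$$
*Then some network with $d+r+1$ cells has an attractor homeomorphic to $V^{-1}(0)$.*

**Proof:** After an affine change of coordinates, $\{V\le1\}\subset(1/3,2/3)^d$. We use $d$ cells for $z$, cells $x_1,\dots,x_r$ for the gates, and one more cell $x_0$. In the affine expressions for $u_j$ and $F$, replace each $\xi_i$ by $x_i$ and multiply the constant terms by $x_0$. Call the resulting linear expressions $\hat u_j$ and $\hat F$. The network is
$$x_0'=\sigma(2x_0),\qquad x_j'=\sigma(\hat u_j(z,x)),\qquad z'=\sigma\big(z+\eta\hat F(z,x)\big).$$

Put $\xi_0=1$ and $w_{j0}=\theta_j$. Choose $\mu_r,\dots,\mu_0\ge1$, in this order, so that $\sum_{j>i}\mu_j|w_{ji}|\le\mu_i/2$. Define the error
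$$R=\sum_{j=0}^r\mu_j\,|x_j-\xi_j(z)|.$$

Suppose that $V(z)\le1$ and $x_0\ge1/2$. Then $x_0'=1$, and the choice of the $\mu_j$ gives $\sum_j\mu_j|x_j'-\xi_j(z)|\le R/2$. For small $\eta$ the cells $z$ do not saturate. Moreover $|\hat F(z,x)-F(z)|$ is at most a constant times $R$. Since $V$ and the $\xi_j$ are Lipschitz, there is $K\ge1$, independent of $\eta$, such that
$$R'\le \tfrac12R+K\eta(V+R),\qquad V'\le(1-\eta)V+K\eta R. \tag{1}$$
For $L=V+R/(2K)$ and small $\eta$ this gives
$$L'\le\Big(1-\frac\eta2\Big)V+\Big(\frac12+K\eta+2K^2\eta\Big)\frac R{2K}\le\Big(1-\frac\eta2\Big)L.$$

Fix such an $\eta$. A small sublevel set of $L$ lies in $\{V\le 1,\ x_0\ge1/2\}$ and is therefore invariant. On it, the length of one step is at most a constant times $L$. Every orbit in it thus converges to a zero of $L$, and its total length is at most a constant times its initial value of $L$.

Hence $L^{-1}(0)$ is an attractor. It is the graph of $(\xi_0,\dots,\xi_r)$ over $V^{-1}(0)$. ◇

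Next we construct a circuit of linear size that decreases a given function. Let $f:\mathbb R^3\to\mathbb R$ be computed with $m\ge1$ gates, and write $f=u_{m+1}$ in the notation of Definition 2.2. For $a\in\{0,1\}^m$ define vectors in $\mathbb R^3$ by
$$g_j^a=w_j+\sum_{i<j}w_{ji}\,a_i\,g_i^a,\qquad j=1,\dots,m+1. \tag{2}$$
These are the gradients of the $u_j$ when gate $i$ has slope $a_i$.

**Definition 4.1** *Gate $j$ is **tight** at $z$ if $u_j(z)\in\{0,1\}$. A vector $a$ is **admissible** at $z$ if $a_j=\sigma'(u_j(z))$ for every gate that is not tight. The point $z$ is **regular** if, for every admissible $a$, the vector $g^a_{m+1}$ and the vectors $g_j^a$ of the tight gates are linearly independent.*

At most two gates are tight at a regular point.

**Lemma 4.2** *After an arbitrarily small change of $\theta_1,\dots,\theta_m$, all points outside finitely many level sets of $f$ are regular.*

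**Proof:** Choose one of the three affine branches of $\sigma$ at each gate, and let $a$ be the vector of their slopes. Then $u_j=\langle g_j^a,z\rangle+\tilde\theta_j$ for $j\le m$, where $\tilde\theta$ is an affine function of $\theta$ with unitriangular linear part. Consider a system $u_j=t_j$, $j\in D$, with $D\subset\{1,\dots,m\}$ and $t_j\in\{0,1\}$.

If the vectors $g_j^a$, $j\in D$, are dependent, the system is solvable only for $\theta$ in a proper affine subspace. There are finitely many choices of branches and systems, and we choose $\theta$ outside all these subspaces.

A point that is not regular must now solve a system for which $g^a_{m+1}$ lies in the span of the $g_j^a$, $j\in D$. The corresponding affine expression for $f$ is constant on the solutions of that system. This leaves finitely many values of $f$. ◇

**Lemma 4.3** *Let $B$ be a compact set of regular points, contained in a cube $\Omega$. There is a map $\Phi:\Omega\times[0,1]\to\mathbb R^3$, computed with $O(m)$ gates, such that $\Phi(z,0)=0$ for all $z\in\Omega$ and, for small $\eta$,*
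$$f\big(z+\eta\,\Phi(z,s)\big)\le f(z)-\eta s\qquad(z\in B,\ 0\le s\le1).$$

**Proof:** *Step 1. Separating the nearly tight gates.* Put $\delta_j(z)=\min\{|u_j(z)|,|u_j(z)-1|\}$. By compactness there is $\delta>0$ with the following property. For each $z\in B$ there is $z^*\in B$ such that every gate that is not tight at $z^*$ satisfies
$$\delta_j(z)>12\delta,\qquad \sigma'(u_j(z))=\sigma'(u_j(z^*)).$$
In particular, at most two of the numbers $\delta_j(z)$ lie in $[0,12\delta]$. For $\tau\in\{2\delta,6\delta,10\delta\}$ put
$$\gamma_\tau=\min_j|\delta_j(z)-\tau|,\qquad s_\tau=\min\{s,\ \sigma(\gamma_\tau/\delta-1)\}.$$
For $z\in B$, one of the three disjoint intervals $(\tau-2\delta,\tau+2\delta)$ contains no $\delta_j(z)$. Hence $s_\tau=s$ for at least one $\tau$. Also, $s_\tau>0$ implies $\gamma_\tau>\delta$.

*Step 2. A direction of descent.* Suppose that $z\in B$ and $s_\tau>0$. Let $D=\{j:\delta_j(z)<\tau\}$. Put $a_j=0$ for $j\in D$, and $a_j=\sigma'(u_j(z))$ otherwise. The gates in $D$ are tight at $z^*$, and $a$ is admissible at $z^*$.

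Write $g=g_{m+1}^a$. Write $g'$ and $g''$ for the vectors $g^a_j$ of the first and second elements of $D$, when these exist. Define
$$v_\tau=\begin{cases}-g&\text{if }|D|=0,\\ \langle g,g'\rangle g'-|g'|^2g&\text{if }|D|=1,\\ -\langle g,g'\times g''\rangle\; g'\times g''&\text{if }|D|=2.\end{cases}\tag{3}$$
Then $\langle g_j^a,v_\tau\rangle=0$ for $j\in D$, and regularity of $z^*$ gives $\langle g,v_\tau\rangle<0$. Only finitely many pairs $(a,D)$ occur. So the vectors $v_\tau$ are bounded, and $\langle g,v_\tau\rangle\le-\kappa$ for one constant $\kappa>0$.

Choose a radius, independent of $z$, such that every $u_j$ varies by less than $\delta$ on the ball of that radius about $z$. Gates outside $D$ stay on one branch in this ball. If $y$ and $y+tv_\tau$ lie in the ball, induction on $j$ gives
$$u_j(y+tv_\tau)-u_j(y)=t\langle g_j^a,v_\tau\rangle .$$
Indeed, a gate outside $D$ responds with slope $a_j$, while the input and output of a gate in $D$ do not change. For $j=m+1$ and $t\ge0$ we obtain $f(y+tv_\tau)\le f(y)-\kappa t$.

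Put $\Phi=\kappa^{-1}\sum_\tau s_\tau v_\tau$, where terms with $s_\tau=0$ are zero. Applying the last inequality to the three terms in turn proves the required decrease.

*Step 3. Counting gates.* Fix $\tau$. The number $s_\tau$ costs $O(m)$ gates. When $s_\tau>0$, the indicator $d_j$ of the condition $j\in D$ and the slope $a_j$ are given exactly by
$$d_j=\sigma\Big(\frac{\tau-\delta_j}{\delta}\Big),\qquad a_j=\sigma\Big(\frac{\min\{u_j,1-u_j\}-\tau}{\delta}\Big).$$
Let $\bar d_j=\max\{0,d_1,\dots,d_{j-1}\}$, computed recursively. The indicators of the first and second elements of $D$ are $d_j'=\min\{d_j,1-\bar d_j\}$ and $d_j''=\min\{d_j,\bar d_j\}$. The indicators of the three cases in (3) are
$$1-\max_j d_j,\qquad \min\{\max_j d_j,\ 1-\max_j d_j''\},\qquad \max_j d_j''.$$
Together these quantities cost $O(m)$ gates, and they lie in $[0,1]$ for every input.

Let $t$ be a computed quantity and let $l\in\{1,2,3\}$. The recursion
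$$y_j=t\,(w_j)_l+\sum_{i<j}w_{ji}\,(a_i*y_i)$$
costs $O(m)$ gates. When $s_\tau>0$ it gives $y_j=t\,(g_j^a)_l$, by (2). Then $y_{m+1}$, $\sum_j d_j'*y_j$ and $\sum_j d_j''*y_j$ equal $tg_l$, $tg_l'$ and $tg_l''$. Thus multiplication by any coordinate of $g$, $g'$ or $g''$ costs $O(m)$ gates. This operation sends $t=0$ to $0$ even when the indicators are not exact.

The expressions in (3) are fixed polynomials in these nine coordinates. We evaluate each monomial by successive multiplications, starting from $t=s_\tau$, and select the case by $*$. The resulting circuit has $O(m)$ gates. It returns $s_\tau v_\tau$ when $z\in B$ and $s_\tau>0$, and it returns $0$ whenever $s_\tau=0$. This defines $\Phi$ on all of $\Omega\times[0,1]$ with the stated properties. ◇

The last ingredient is the clock, a point $q=(q_1,q_2)$ that turns in an annulus at a speed controlled by $s$.

**Lemma 4.4** *There are Lipschitz maps $\nu:\mathbb R^2\to\mathbb R$, $\alpha_\pm:\mathbb R^2\to[0,1]$ and $\Psi:\mathbb R^2\times[0,1]\to\mathbb R^2$, computed on bounded sets with $O(1)$ gates, such that $\{\nu\le0\}\ne\emptyset$, the set $\{\nu\le1\}$ is compact, and $\Psi(q,0)=0$. Moreover, if $\nu(q)\le1$, $0\le s\le1$ and $q'=q+\eta\Psi(q,s)$, then for small $\eta$:*

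*(a) $\nu(q')\le\nu(q)-\eta s$ if $\nu(q)\ge-1/2$;*

*(b) $\alpha_\pm(q')\ge\alpha_\pm(q)+\eta s$ if $\pm q_1\ge-1/2$.*

**Proof:** Let $A=\{1\le|q|\le3\}$ and put
$$w(q)=(-q_2,q_1)+(4-|q|^2)\,q,\qquad \nu^*(q)=(|q|^2-4)^2-1 .$$
Then $\{\nu^*\le2\}\subset A$. Along $w$, the polar angle has derivative $1$ and $\nu^*$ has derivative $-4|q|^2(\nu^*+1)$.

Choose a smooth function $\alpha_+^*:\mathbb R^2\to[0,1]$ that on $A$ depends only on the angle and has positive derivative for angles in $[-2\pi/3,2\pi/3]$. Put $\alpha^*_-(q)=\alpha^*_+(-q)$. For some $\kappa>0$,
$$\langle\nabla\nu^*,w\rangle\le-2\kappa\ \text{ on }A\cap\{\nu^*\ge-\tfrac34\},\qquad \langle\nabla\alpha_\pm^*,w\rangle\ge2\kappa\ \text{ on }A\cap\{\pm q_1\ge-\tfrac12\}.$$

Let $\nu$ and $\alpha_\pm$ be the linear interpolants of these functions on a uniform triangulation of $[-4,4]^2$ of mesh $\mu$. Let $\lambda_v$ be the hat function of the vertex $v$. Extend all of them to the plane by the nearest point projection onto the square.

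As $\mu\to0$, the interpolants and their gradients converge uniformly on the square. Fix $\mu$ so small that the following holds whenever $\nu(q)\le 1$ and $y,v$ lie within $2\mu$ of $q$. Under the hypothesis of (a), $\langle\nabla\nu(y),w(v)\rangle\le-\kappa$. Under the hypothesis of (b), $\langle\nabla\alpha_\pm(y),w(v)\rangle\ge\kappa$. Here the gradient may be that of any triangle containing $y$. Define
$$\Psi(q,s)=\kappa^{-1}\sum_v\min\{s,\lambda_v(q)\}\,w(v).$$
Since $\sum_v\min\{s,\lambda_v\}\ge\sum_vs\lambda_v=s$, integration from $q$ to $q'$ gives (a) and (b).

A continuous piecewise linear function on a convex domain is a finite maximum of minima of affine functions [15]. These fixed functions therefore cost a fixed number of gates. ◇

**Theorem 4.1** *Let $f_0:\mathbb R^3\to[0,\infty)$ be computed with $m\ge1$ gates. Suppose that $Y=f_0^{-1}(0)$ is nonempty and that $\{f_0\le t\}$ is compact for some $t>0$. Then, for every $k\ge1$, some network with at most $km+O(k+m)$ cells has an attractor that retracts onto a copy of $Y^k$.*

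**Proof:** The compact polyhedron $Y$ is a retract of one of its neighborhoods. Hence, for small $h>0$, the set $\{f_0\le4h\}$ is compact and retracts onto $Y$.

Apply Lemma 4.2 to obtain $f$ with $|f-f_0|<h$ everywhere. Choose a closed interval in $(h,3h)$ containing no exceptional value, and rescale $f$ by the increasing affine map that takes this interval to $[-1,2]$. Now $f<0$ on $Y$, the compact set $\{f\le2\}$ has a retraction $r$ onto $Y$, and $B=\{-1\le f\le2\}$ consists of regular points. Take $\Phi$ from Lemma 4.3, with $\Omega$ a cube centered at $0$ that contains $\{f\le2\}$.

*The vector field.* Choose disjoint intervals $[t_i-4\rho,t_i+4\rho]\subset(-1/2,1/2)$, for $i=1,\dots,k$. Define functions of the clock by
$$\omega_i=\sigma\Big(\frac12+\frac{q_1-t_i}{2\rho}\Big),\qquad \varphi_i=\sigma\Big(3-\frac{|q_1-t_i|}\rho\Big),\qquad e_i=\sigma\Big(4-\frac{|q_1-t_i|}\rho\Big),$$
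$$h_i=\min\{\alpha_+,\omega_i\}+\min\{\alpha_-,1-\omega_i\}.$$
We have $0\le h_i\le1$. Also $h_i=\alpha_+$ when $q_1\ge t_i+\rho$, and $h_i=\alpha_-$ when $q_1\le t_i-\rho$.

For $(q,z_1,\dots,z_k)\in\mathbb R^2\times(\mathbb R^3)^k$ put
$$G_0=\nu(q),\qquad G_i=f(z_i)-h_i(q),\qquad V=\max\{0,G_0,\dots,G_k\},\qquad s_i=\min\{V,\varphi_i\}.$$
The function $V$ is Lipschitz and $\{V\le1\}$ is compact. On this set define
$$F=\big(\Psi(q,V),\ \Lambda\Phi(z_1,s_1),\ \dots,\ \Lambda\Phi(z_k,s_k)\big).$$
Here $\Lambda\geq 1$ is chosen so that
$$|h_i(q+\eta\Psi(q,V))-h_i(q)|\le(\Lambda-1)\eta V\qquad\text{for all } i.$$
This is possible because $h_i$ and $\Psi$ are Lipschitz and $\Psi(q,0)=0$. Since also $\Phi(z,0)=0$, we have $|F|\le K_0V$ for some $K_0$.

*The size of the circuit.* The values $f(z_i)$ cost $km$ gates. The clock functions, $V$ and the $s_i$ cost $O(k)$ more. One copy of $\Phi$ suffices, because
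$$\Phi(z_i,s_i)=e_i*\Phi\Big(\sum_le_l*z_l,\ \sum_ls_l\Big).\tag{4}$$
To check (4), note that at most one $e_l$ is nonzero, so the first argument lies in $\Omega$. If some $\varphi_l>0$, then $e_l=1$ and $e_i=s_i=0$ for all $i\neq l$, and (4) follows. If every $\varphi_l$ vanishes, both sides are zero. Thus $F$ is computed on $\{V\le1\}$ with $km+O(k+m)$ gates.

*The decrease of $V$.* Suppose that $V\le1$, and let primes denote values after a step $\eta F$. We claim that $G_i'\le(1-\eta)V$ for all $i$, for small $\eta$.

If $G_i<-1/2$, then $G_i'<0$, since $F$ is bounded and $G_i$ is Lipschitz. Otherwise it suffices to show that $G_i'\le G_i-\eta V$. For $i=0$ this is Lemma 4.4(a). For $i\ge1$ we have $z_i\in B$, so
$$f(z_i')\le f(z_i)-\eta\Lambda s_i .$$

Case 1. $|q_1-t_i|\le2\rho$. Then $s_i=V$. Hence $f(z_i)$ falls by at least $\Lambda\eta V$, while $h_i$ falls by at most $(\Lambda-1)\eta V$.

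Case 2. $|q_1-t_i|>2\rho$. For small $\eta$ we have $|q'-q|\le\rho$, so $h_i$ agrees with the same function $\alpha_\pm$ at $q$ and at $q'$. For this sign, $\pm q_1\ge-1/2$. By Lemma 4.4(b), $h_i$ rises by at least $\eta V$, while $f(z_i)$ does not rise.

This proves the claim, and so $V'\le(1-\eta)V$. By Lemma 4.1, a network with at most $km+O(k+m)$ cells has an attractor homeomorphic to
$$Z=\{(q,z_1,\dots,z_k):\ \nu(q)\le0,\ \ f(z_i)\le h_i(q)\text{ for all }i\}.$$
Fix $q^0$ with $\nu(q^0)\le0$. Then $Z$ contains $\{q^0\}\times Y^k$, and the map
$$(q,z_1,\dots,z_k)\mapsto(q^0,r(z_1),\dots,r(z_k))$$
is a retraction onto this set. ◇

## 5 Networks with Large Topological Capacity

When $k\ge m$, Theorem 4.1 costs $m+O(1)$ cells for each copy of $Y$. We therefore need a zero set whose first Betti number exceeds $3^m$ by an unbounded factor. The following version of the surfaces in [13, 17] has this property.

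**Example:** Let $S(u)=4\sigma\big((u+1)/2\big)-2-u$. This function equals $-2-u$, $u$ and $2-u$ on the intervals
$$I_0=(-\infty,-1],\qquad I_1=[-1,1],\qquad I_2=[1,\infty),$$
respectively. Let $m\ge4$ and $Q=[-2,2]^2$. For $y\in\mathbb R^2$ put
$$\ell_j(y)=\langle a_j,y\rangle,\qquad a_j=\big(\cos(\pi j/m),\ \sin(\pi j/m)\big),\qquad j=1,\dots,m.$$
The $2m$ lines $\ell_j=\pm1$ are distinct tangents to the unit circle, so no three of them meet. Given $\epsilon>0$ and the input $(y,u_1)\in\mathbb R^3$, define
$$u_{j+1}=\frac{S(u_j)-\ell_j(y)}{\epsilon},\qquad j=1,\dots,m,$$
$$f_0=\sigma(u_{m+1})+\sigma(-u_{m+1})+\sum_{i=1}^2\big(\sigma(y_i-2)+\sigma(-y_i-2)\big).$$
This circuit has $m+6$ gates. On $\{f_0\le1/2\}$ both $y$ and $u_{m+1}$ are bounded. Since $|S(u)|\ge|u|-2$, so are $u_m,\dots,u_1$. Hence $\{f_0\le1/2\}$ is compact.

**Lemma 5.1** *For sufficiently small $\epsilon$, the set $Y=f_0^{-1}(0)$ is connected and*
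$$b_1(Y)\ge-\chi(Y)\ge(m-3)\,3^{m-1}.$$

**Proof:** The set $Y$ is homeomorphic to
$$X=\{(y,u_1,\dots,u_m):\ y\in Q,\ \ S(u_j)=\ell_j(y)+\epsilon u_{j+1}\text{ for all }j\},$$
where $u_{m+1}=0$. Fix $p\in\{0,1,2\}^m$. Solving the equations backward on the branches $I_{p_j}$ expresses each $u_j$ as an affine function $u_j^p(y)$. On $Q$ we have $|u_j^p|\le5+\epsilon|u^p_{j+1}|$, so $|u_j^p|\le6$ if $\epsilon\le1/6$.

Put $\ell_j^p=\ell_j+\epsilon u_{j+1}^p$, so that $|\ell_j^p-\ell_j|\le6\epsilon$ on $Q$. The set $X_p$ is the graph of an affine map over the convex polygon
$$P_p=\{y\in Q:\ \ \ell_j^p(y)\ge-1\text{ whenever }p_j\in\{0,1\},\ \ \ell_j^p(y)\le1\text{ whenever }p_j\in\{1,2\}\}.$$
Equality in one of the displayed constraints means that $u_j=-1$ or $u_j=1$, respectively. Lemma 2.1 applies, and we count the cubes of $\mathcal K$.

If three of the $u_j$ belong to $\{-1,1\}$ at a point of $X$, then $y\in Q$ lies within $6\epsilon$ of three distinct tangent lines. For small $\epsilon$ this is impossible. Hence $\dim\mathcal K\le2$.

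Consider a constraint $\pm\ell_j^p\le1$ of $P_p$. By the intermediate value theorem it is an equality at some point $y=\pm ta_j$ with $|t-1|\le6\epsilon$. For small $\epsilon$ this point is interior to $Q$, and for $i\ne j$,
$$|\ell_i^p(y)|\le(1+6\epsilon)\cos(\pi/m)+6\epsilon<1 .$$
The constraint therefore defines a side of $P_p$, with a point at which all other constraints are strict. Consequently $\mathcal K$ contains all $3^m$ vertices and all $2m3^{m-1}$ edges of the grid. In particular it is connected.

On such a side, a constraint with index $i\ne j$ can be an equality only at an endpoint. Since $\dim\mathcal K\le2$, at most one such constraint is an equality at each endpoint. Every edge of $\mathcal K$ thus lies in at most two squares, so there are at most $m3^{m-1}$ squares. It follows that
$$\chi(Y)\le3^m-2m3^{m-1}+m3^{m-1}=-(m-3)3^{m-1}.$$
Finally, $b_1=b_0+b_2-\chi\ge-\chi$. ◇

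**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. For all integers $n,k\geq 1$ with $\sqrt n\le k\le cn$, some network with $n$ cells has a connected attractor $Z$ with*
$$b_k(Z)\ge(cn/k)^k\,3^n .$$
*No attractor of a network with $n$ cells has $b_k>(2n/k)^k\,3^n$.*

**Proof:** The upper bound is Theorem 3.1. For the lower bound, apply Theorem 4.1 to the Example. There is an absolute integer $C\ge1$ such that, for all $m\ge4$, a network with at most $km+C(k+m)$ cells has an attractor that retracts onto $Y^k$.

Since $Y^k$ is connected, we may pass to the component $Z$ that contains it. The retraction, the Künneth formula and Lemma 5.1 give
$$b_k(Z)\ge b_k(Y^k)\ge b_1(Y)^k\ge\big((m-3)3^{m-1}\big)^k .$$

Put $c=\frac12\,3^{-2C-2}$ and $m=\lfloor n/k\rfloor-2C$. As $n/k\ge1/c\ge4C+8$, we have $m\ge4$ and $m-3\ge n/(2k)$. As $k\ge\sqrt n$, we have $m\le k$, and so
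$$km+C(k+m)\le k(m+2C)\le n.$$
We add unconnected cells to reach exactly $n$. They take the value $0$ after one step and do not change the topology of the attractor. Since $m-1\ge n/k-2C-2$,
$$b_k(Z)\ge\Big(\frac n{2k}\Big)^k3^{\,n-(2C+2)k}=(cn/k)^k\,3^n.\qquad\diamondsuit$$

**Corollary 5.1** *There is $\varepsilon>0$ such that, for all large $n$, some network with $n$ cells has a connected attractor with $\beta(Z)>(3+\varepsilon)^n$. No network with symmetric weights has such an attractor.*

**Proof:** For large $n$ we may take $k=\lfloor cn/3\rfloor$ in Theorem 5.1, which gives $b_k(Z)\ge3^{n+k}$. The second statement follows from Theorem 3.3. ◇

### 5.1 Overall Dynamics

In these networks each copy $z_i$ is confined to a neighborhood of the surface $Y$ whose thickness is set by the clock. When a perturbation pushes a copy outside its neighborhood, the clock advances. The shared stabilizer corrects at most one copy at a time, and the neighborhoods of all the others grow. The clock slows in proportion to the remaining error, so the orbit has finite length and converges exponentially to a stationary configuration near its starting point.

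The product $Y^k$ could not itself be an attractor at this cost. By Theorem 3.2 and Lemma 5.1, an attractor homotopy equivalent to $Y^k$ needs at least $k\big(m-1+\log_3(m-3)\big)$ cells. For $k\ge m$, ours retracts onto $Y^k$ and uses at most $k(m+2C)$.

The same sets are attractors of the continuous-time model $\dot x=-x+\sigma(Wx)$. Indeed, for a damped step $x+\lambda(T(x)-x)$ with $0<\lambda\le1$, the estimates (1) hold with $\frac12R$ replaced by $(1-\lambda/2)R$ and $\eta$ replaced by $\lambda\eta$. Hence $L$ is multiplied by at most $1-\lambda\eta/2$. Letting $\lambda\to0$ shows that $L$ decays exponentially along the flow, and the rest of the proof of Lemma 4.1 applies.

The constants $c$ and $\varepsilon$ given by our proof are very small, and the size of the basin and the rate of convergence depend on $n$. We have not determined the exponential growth rate of the largest topological capacity, which lies between $3+\varepsilon$ and $5$ by Corollary 5.1 and Lemma 2.1. We also do not know whether the lower bound of Theorem 5.1 holds when $k$ is much smaller than $\sqrt n$.
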